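# Rounds and precision in distributed linear systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The rows of a $d\times d$ linear system with condition number at most $\kappa$ are divided equally among $m$ machines, at least two rows each. The machines broadcast for $r$ rounds. Their transcript must determine the solution, which lies in the unit ball, to error $\epsilon$ with probability at least $2/3$. For fixed $m\ge2$ and $\kappa>1$, we show that the optimal number of bits is
$$\Big(d+\Big(1-\frac1m\Big)\frac{d^2}{r}\Big)\log_2\frac1\epsilon+O\big(d(d+r)\big),$$
which iterative refinement attains. For small $\epsilon$, the iteration count of the Chebyshev method is a sharp threshold. A fixed fraction more rounds allows $O(d\log(1/\epsilon))$ bits, and a fixed fraction fewer forces $\Omega(d^2)$ bits. We also prove that noiseless Gaussian regression with $p$ passes and $M$ bits of memory needs $\Omega(d\log(1/\epsilon)/(1+pM/d^2))$ readings of equations, for large $d$ and $\epsilon\le1/10$.

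## 1 Exact equations and finitely many rounds

Writing the solution of $d$ well-conditioned linear equations to accuracy $\epsilon$ takes about $d\log_2(1/\epsilon)$ bits. Writing the equations takes about $d$ times as many. When the equations lie on different machines, the communication needed to solve them falls between these amounts, and it depends on how often each machine may return to its data. The preprint [1] bounds the cost of precision when every equation is seen once. Here the same equations may be consulted repeatedly.

**Definition 1.1 (Broadcast protocols).** Fix integers $m,n\ge2$, put $d=mn$, and let $\kappa>1$ and $0<\epsilon\le1/2$. An instance consists of a matrix $A\in\mathbb R^{d\times d}$ with singular values in $[1/\kappa,1]$ and a vector $y=As$ with $\|s\|\le1$. Machine $i$ holds the $i$th block $(A_i,y_i)$ of $n$ equations exactly.

In each of $r$ rounds, the machines simultaneously write binary words on a common board. A machine's word is a Borel function of its own data and the board after the preceding round. Given that board, its possible words form a prefix-free set. The output $\hat s$ is a function of the final board. A shared seed, independent of the instance, may select all these rules in a jointly measurable way.

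The cost is the largest possible total length of the words. We write $B_r(\epsilon)$ for the least cost of an $r$-round protocol with $\mathbb P\{\|\hat s-s\|\le\epsilon\}\ge2/3$ on every instance.

Local computation and storage are unrestricted. Logarithms without a base are natural, matrix norms are operator norms, and $C,c$ denote positive absolute constants. Put
$$\rho=\frac{\kappa-1}{\kappa+1},\qquad r_*=\frac{\log(1/\epsilon)}{\log(1/\rho)}.$$
Thus $\rho$ is the classical rate of the Chebyshev and conjugate gradient methods on the normal equations.

**Theorem 1.2 (Rounds and precision).** For all parameters in Definition 1.1 and every $r\ge1$,
$$\Big|B_r(\epsilon)-\Big(d+\frac{d(d-n)}r\Big)\log_2\frac1\epsilon\Big|\le Cm\,d(d+r)\log\frac{m\kappa}{\rho}.$$

In particular, $B_r(\epsilon)/\log_2(1/\epsilon)\to d+d(d-n)/r$ as $\epsilon\to0$ with the other parameters fixed. The error term matters when $r$ is comparable to $\log(1/\epsilon)$. The next theorem treats that range.

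**Theorem 1.3 (Subquadratic communication).** For all parameters in Definition 1.1, every $r\ge1$ and every $0<\xi\le1$, the inequality $B_r(\epsilon)\le\xi^2d^2$ implies
$$\log\frac1\epsilon\le r\Big(\log\frac1\rho+C\xi\log\frac{2\kappa}{\xi}\Big)+\log(3\kappa).$$

For fixed $\kappa$, therefore, $o(d^2)$ bits cannot improve the Chebyshev rate. The accuracy may depend on $d$ in any way.

**Corollary 1.4 (The threshold).** Fix $m\ge2$, $\kappa>1$ and $0<\eta<1$. There is $\epsilon_0>0$ such that, for all $n\ge2$ and $\epsilon\le\epsilon_0$,
$$B_r(\epsilon)=\begin{cases}\Theta\big((d+d^2/r)\log(1/\epsilon)\big),&1\le r\le(1-\eta)r_*,\\[2pt] \Theta\big(d\log(1/\epsilon)\big),&r\ge(1+\eta)r_*.\end{cases}$$
The implied constants and $\epsilon_0$ depend only on $m,\kappa,\eta$. In the first case $B_r(\epsilon)=\Omega(d^2)$.

**Corollary 1.5 (Growing condition number).** Let $\kappa\ge3$ and $\epsilon\le1/9$. If $B_r(\epsilon)\le cd^2/(\kappa^2\log^4\kappa)$, then $r\ge c\kappa\log(1/\epsilon)$.

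The last result returns to the Gaussian experiment of [1] and allows its equations to be read again.

**Theorem 1.6 (Several passes over Gaussian equations).** Let $d$ exceed an absolute constant and let $0<\epsilon\le1/10$. Draw $S$ uniformly from the unit sphere, and independently draw $N$ independent rows $x_t\sim\mathcal N(0,I_d)$. A learner reads the list of pairs $(x_t,\langle x_t,S\rangle)$ in the same order $p$ times. Between readings it keeps one of at most $2^M$ states, and it produces a unit vector $\hat S$ from the last state. Its rules are Borel and may depend on time and on data-independent randomness. If $\mathbb P\{\arccos\langle\hat S,S\rangle\le\epsilon\}\ge2/3$, then
$$pN\ge\frac{c\,d\log(1/\epsilon)}{1+pM/d^2}.$$

For $p=1$ this recovers the bound of [1], apart from that paper's conventions on early stopping and measurability.

### 1.1 The round problem and its predecessors

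Tsitsiklis and Luo [19] proved communication lower bounds of order $d\log(1/\epsilon)$ for convex minimization by counting possible answers. Alistarh and Korhonen [2] obtained the dependence on the number of machines for point-to-point messages. Vempala, Wang and Woodruff [20] showed that exactly solving a system with $L$-bit entries takes $\Omega(d^2L)$ bits, because the exact solution can be that long. Ghadiri et al. [13] gave protocols for high-accuracy regression based on preconditioned iteration. Counting answers cannot give the term $d^2\log(1/\epsilon)/r$ in Theorem 1.2, since an approximate solution has only $O(d\log(1/\epsilon))$ bits.

Arjevani and Shamir [3] proved the accelerated round lower bound for distributed quadratics under a structural assumption on the iterates. Without that assumption they treated a single round, and they asked for lower bounds with several rounds. Corollary 1.5 gives one for the local objectives $\|A_iw-y_i\|^2$, whose sum has condition number at most $\kappa^2$. Their model lets one machine hold the output. Publishing it takes one more round and $O(d\log(1/\epsilon))$ bits, at twice the error.

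In the oracle model, Dereziński, Epperly and Meyer [9] proved that $\Omega(\kappa\log(1/\epsilon))$ matrix–vector products are necessary; see also Shamir [17]. A message in Definition 1.1 need not be a function of a few such products.

For one pass, quadratic space bounds for regression problems appear in [6, 7]. Sharan, Sidford and Valiant [18] raised the question of precision under bounded memory, and [1] proved the $\Omega(d\log(1/\epsilon))$ sample bound for exact Gaussian equations and $O(d^2)$ memory. Multi-pass bounds for learning parities were obtained in [12, 15]. They concern finite alphabets and do not apply to exact real labels.

**A consequence for streaming.** A $p$-pass solver that reads an instance row by row, keeps $M$ bits and answers from its last state gives a two-machine protocol with $2p$ rounds and cost $2pM$. For fixed $\kappa$, even $d\ge4$, small $\epsilon$ and $p\le r_*/3$, Corollary 1.4 gives
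$$M=\Omega\big(d^2\log(1/\epsilon)/p^2\big).$$
So a constant number of passes saves only a constant factor over storing the system.

We do not know whether $p^2$ can be replaced by $p$ here, or $pM$ by $M$ in Theorem 1.6. We also leave open the order of $B_r(\epsilon)$ when $r=(1+o(1))r_*$, and whether Corollary 1.5 holds with a budget of $cd^2$ bits.

### 1.2 Why the formula is natural

The row space of one machine has $n(d-n)$ real parameters. Suppose that all machines announce their parameters to $b$ bits. Everyone then has the same approximate inverse. In iterative refinement [21], each round supplies the $d$ current residuals to $b$ bits and improves the solution by about $b$ bits. With $b=r^{-1}\log_2(1/\epsilon)$, the cost is $d(d-n)b+rdb$. This is the main term of Theorem 1.2.

The Chebyshev method [14] announces no part of the matrix and gains a factor $\rho$ per round. Theorems 1.2 and 1.3 show that each of the two methods is optimal in its range.

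### 1.3 A forward proof with independent inputs

We give the machines independent random inputs, which remain independent given the board. To machine $i$ we attach the conditional density $F_i(x)$, at zero, of its residual at the point $x$. Up to a determinant factor, the posterior density of the solution is $\prod_iF_i$. From the viewpoint of machine $i$, it is $\prod_{j\ne i}F_j$ restricted to the solution set of its own equations.

The main estimate says that, at the true solution, $F_i$ cannot greatly exceed the geometric mean of the other factors. Otherwise machine $i$'s solution set would contain many well-spread points of a small set. Sampling $q+1$ of them shows that this event is exponentially unlikely in $q$. Each bit of gain in the density therefore costs about $q$ bits of communication. Taking $q=d-n$ gives Theorem 1.2. Taking $q$ small relative to $d$, with nearly orthogonal inputs, gives Theorem 1.3.

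The expansion in independent copies, with a Gram determinant, follows [1, Section 3] and [18]. We weight the copies by that determinant, as in the work of Drury [10] and Christ [5] on plane transforms. Tracking progress round by round is familiar from pointer chasing [16].

Sections 2–5 prove one general inequality, which Sections 6 and 7 apply to two input laws. Section 8 proves Theorem 1.6 separately, and it is the only section that uses results of [1].

## 2 Densities attached to a transcript

Put $k=d-n$, so that $n/k=1/(m-1)$. Divide $x\in\mathbb R^d$ into blocks $x_i\in\mathbb R^n$, and write $x_{-i}\in\mathbb R^k$ for the remaining coordinates. Machine $i$ receives $z_i=(U_i,a_i)$, representing the equations
$$x_i=a_i+U_ix_{-i},\qquad U_i\in\mathbb R^{n\times k}.$$
All the $U_i$ and $a_i$ are independent. Each $a_i$ is uniform on $[-1/2,1/2]^n$, with density $\varphi\le1$.

Let $U$ be the $d\times d$ matrix with zero diagonal blocks for which the system reads $(I-U)x=a$. Write $x^*$ for its solution and $J=\det(I-U)$.

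**Definition 2.1.** Let $1\le q\le k$ be an integer, let $\gamma\ge0$, and let $Y\ge1$. The law of $U$ is *$(q,\gamma,Y)$-admissible* if the following hold.

1. $\|U\|\le\rho$ always.
2. For each $i$ and each $X\in\mathbb R^{k\times q}$ of rank $q$, the matrix $U_iX$ has a Lebesgue density bounded by
$$\Big(\frac k{2\pi e}\Big)^{nq/2}e^{\gamma nq}\det(X^{\mathsf T}X)^{-n/2}.\tag{1}$$
3. $\mathbb EJ\le Y$ and $\mathbb EJ^{-1}\le Y$.

Assume admissibility through Section 5. The first condition gives $J>0$ and
$$\|x^*\|\le\frac{\sqrt d}{2(1-\rho)}\le\frac{\kappa\sqrt d}2.$$
Hence
$$A=\frac{I-U}{1+\rho},\qquad s=\frac{2x^*}{\kappa\sqrt d}\tag{2}$$
is an instance of Definition 1.1, and its $i$th block is a function of $z_i$.

For a Borel set $R_i$ of inputs of machine $i$ with $\mathbb P(R_i)>0$, define
$$F_{R_i}(x)=\frac1{\mathbb P(R_i)}\,\mathbb E_{U_i}\Big[\varphi(x_i-U_ix_{-i})\,\mathbf 1_{R_i}(U_i,\,x_i-U_ix_{-i})\Big].$$
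This Borel function is at most one when $R_i$ is the whole input space. Also, pointwise,
$$\mathbb P(R_i')F_{R_i'}\le\mathbb P(R_i)F_{R_i}\qquad(R_i'\subseteq R_i).\tag{3}$$
For $v\in\mathbb R^k$, let $\iota_{z_i}(v)$ be the point with $x_{-i}=v$ and $x_i=a_i+U_iv$.

**Lemma 2.2 (Two changes of variables).** Let $R=\prod_jR_j$ have positive probability, and let $E\subseteq\mathbb R^d$ be Borel. Then
$$\mathbb E\big[J^{-1}\mathbf 1_E(x^*)\mid R\big]=\int_E\prod_jF_{R_j}(x)\,dx.\tag{4}$$
For almost every $z_i\in R_i$,
$$\mathbb E\big[J^{-1}\mathbf 1_E(x^*)\mid R,\,z_i\big]=\int_{\mathbb R^k}\Big(\mathbf 1_E\prod_{j\ne i}F_{R_j}\Big)(\iota_{z_i}(v))\,dv.\tag{5}$$

*Proof.* For (4), fix $U$ and substitute $a=(I-U)x$ in the integral over $a$. The Jacobian cancels $J^{-1}$. The expectation over the independent matrices $U_j$ then factors.

For (5), fix $U$ and $a_i$, and substitute $a_{-i}=((I-U)\iota_{z_i}(v))_{-i}$. The linear part of this map is the Schur complement of the $i$th diagonal block of $I-U$. That block is the identity, so the Jacobian is again $J$. The expectation over the $U_j$ with $j\ne i$ factors as before. ∎

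## 3 Integrals over a random affine graph

We need a high moment of integrals such as (5). The first step shows that points drawn from a bounded density span a large volume on average.

**Lemma 3.1 (Mean Gram determinant).** Let $v_0,\dots,v_q\in\mathbb R^k$ be independent, with a common density that has bounded support and is at most $\Lambda$. For $X=[v_1-v_0,\dots,v_q-v_0]$,
$$\mathbb E\det(X^{\mathsf T}X)\ge\Big(\frac k{2\pi e}\Big)^qe^{-q^2/k}\Lambda^{-2q/k}.$$

*Proof.* Condition on $v_0$. The columns of $X$ are then independent, with a common second-moment matrix $\Sigma$. For a set $I$ of $q$ rows, expanding both determinants over permutations gives $\mathbb E\det(X_I)^2=q!\det\Sigma_{I,I}$. The Cauchy–Binet formula and Maclaurin's inequality for the eigenvalues of $\Sigma$ yield
$$\mathbb E\det(X^{\mathsf T}X)=q!\sum_{|I|=q}\det\Sigma_{I,I}\ge\frac{k!}{(k-q)!}(\det\Sigma)^{q/k}.$$
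The differential entropy of a column is at least $-\log\Lambda$ and at most $\frac12\log\det(2\pi e\Sigma)$. Thus $\det\Sigma\ge(2\pi e)^{-k}\Lambda^{-2}$. Finally, with $t=q/k$,
$$\log\frac{k!}{(k-q)!\,k^q}\ge k\int_0^t\log(1-u)\,du=-k\big[t+(1-t)\log(1-t)\big]\ge-kt^2.\qquad∎$$

**Proposition 3.2 (Graph moment).** Let $G:\mathbb R^d\to[0,\lambda]$ be Borel and integrable, and put $w(z_i)=\int G(\iota_{z_i}(v))\,dv$. Under the unconditioned law of $z_i$,
$$\mathbb E\,w^{\,q+1+q/(m-1)}\le e^{(\gamma+q/k)nq}\,\lambda^{q/(m-1)}\Big(\int G\Big)^{q+1}.\tag{6}$$

*Proof.* By monotone convergence we may assume that $G$ has bounded support. With $X$ as in Lemma 3.1, define
$$\mathcal I(z_i)=\int\det(X^{\mathsf T}X)^{n/2}\prod_{j=0}^qG(\iota_{z_i}(v_j))\,dv_0\cdots dv_q.$$

Fix a tuple for which $X$ has rank $q$; other tuples contribute zero. Given $U_i$, the vector $a_i+U_iv_0$ has density at most one. The pair $(a_i+U_iv_0,\,U_iX)$ therefore has density bounded by (1). A linear map of determinant one takes this pair to $(a_i+U_iv_j)_{j=0}^q$, which obeys the same bound. The Gram determinants cancel, and Tonelli's theorem gives
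$$\mathbb E\,\mathcal I\le\Big(\frac k{2\pi e}\Big)^{nq/2}e^{\gamma nq}\Big(\int G\Big)^{q+1}.$$

Now fix $z_i$ with $w>0$. The probability density $G(\iota_{z_i}(v))/w$ is at most $\lambda/w$. Since $n\ge2$, Jensen's inequality and Lemma 3.1 give
$$\mathcal I\ge w^{q+1}\Big(\frac k{2\pi e}\Big)^{nq/2}e^{-nq^2/(2k)}\Big(\frac w\lambda\Big)^{nq/k}.$$
Take expectations, compare the two bounds, and use $n/k=1/(m-1)$. ∎

No support radius occurs in (6). This makes the later bounds uniform in $\epsilon$.

## 4 One round of arbitrary computation

Fix $0<\delta\le1$ and $Z\ge1$, and put
$$\theta=(\gamma+q/k)nq+5q\log(Z/\delta).\tag{7}$$

**Lemma 4.1 (Comparison of the factors).** Let $R=\prod_jR_j$ have positive probability and satisfy $\mathbb E[J^{-1}\mid R]\le Z$. Fix $i$, and let $u,u'\in\mathbb R$ satisfy
$$(q+1)u\ge\frac{q\,u'}{m-1}+\log\frac1{\mathbb P(R_i)}+\theta.\tag{8}$$
Then the set
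$$E=\Big\{x:\ \prod_{j\ne i}F_{R_j}(x)\le e^{u'},\quad F_{R_i}(x)>e^u\Big\}$$
satisfies $\mathbb P\{x^*\in E,\ J\le Z\mid R\}\le2\delta$.

*Proof.* Put $G=\mathbf 1_E\prod_{j\ne i}F_{R_j}$. Then $G\le e^{u'}$, and (4) gives
$$\int G\le e^{-u}\int\prod_jF_{R_j}\le Ze^{-u}.$$
Let $w$ be the graph integral of $G$. By (5), the event in the statement has probability at most $Zw(z_i)$ given $R$ and $z_i$. Its probability given $R$ is therefore at most
$$\delta+\frac{\mathbb P\{w\ge\delta/Z\}}{\mathbb P(R_i)},$$
where the numerator uses the unconditioned law of $z_i$.

The moment order in (6) is at most $3q$, and $q+1\le2q$. Markov's inequality bounds the fraction by
$$\frac{(Z/\delta)^{3q}Z^{2q}}{\mathbb P(R_i)}\exp\Big((\gamma+q/k)nq+\frac{qu'}{m-1}-(q+1)u\Big).$$
By (7) and (8), this is at most $\delta^{2q}\le\delta$. ∎

## 5 From one round to a protocol

Two constraints limit the growth of a factor. Lemma 4.1 compares it with the other factors in the preceding round, and (3) compares it with its own preceding value. Together they produce the two terms of Theorem 1.2.

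**Proposition 5.1 (The general lower bound).** If a $(q,\gamma,Y)$-admissible law exists, then
$$B_r(\epsilon)\log2\ \ge\ \Big(1+\frac qr\Big)d\log\frac1{3\kappa\epsilon}-q\Big[\Big(\gamma+\frac qk\Big)d+7m\log(900m^2r^2Y)\Big].\tag{9}$$

*Proof.* Run a protocol of cost $B=B_r(\epsilon)$ on the instance (2). Fix a seed with average success at least $2/3$. Set $\delta=1/(30mr)$ and $Z=Y/\delta$, and take $\theta$ from (7).

*Rectangles.* Given a board, let $R_i^t$ be the set of inputs on which machine $i$ would write its recorded words in rounds $1,\dots,t$, when shown the recorded earlier rounds. The inputs producing a given board after $t$ rounds form the product $\prod_iR_i^t$. The inputs producing a given board after $t-1$ rounds, together with a given next word of machine $i$, form
$$R_i^t\times\prod_{j\ne i}R_j^{t-1}.\tag{10}$$
For each $(i,t)$ these finitely many sets partition the input space. We discard those of probability zero. Write
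$$F_i^t=F_{R_i^t},\qquad \ell_i^t=-\log\mathbb P(R_i^t).$$

*Bounds for the factors.* Define functions of the board by $u_i^0=0$ and
$$\bar u_i^t=\frac1{q+1}\Big(\frac q{m-1}\sum_{j\ne i}u_j^{t-1}+\ell_i^t+\theta\Big),\qquad u_i^t=\min\big\{\bar u_i^t,\ u_i^{t-1}+\ell_i^t-\ell_i^{t-1}\big\}.\tag{11}$$
We claim that, outside an event of probability at most $2/15$,
$$J\le Z\quad\text{and}\quad F_i^t(x^*)\le e^{u_i^t}\ \text{ for all }i,t.\tag{12}$$

Markov's inequality gives $\mathbb P\{J>Z\}\le\delta$. For each $(i,t)$, it also shows that the rectangles (10) with $\mathbb E[J^{-1}\mid R]>Z$ have total probability at most $\delta$. On each remaining rectangle, the numbers $u=\bar u_i^t$ and $u'=\sum_{j\ne i}u_j^{t-1}$ are constant and satisfy (8). Exclude the corresponding event of Lemma 4.1. The total excluded probability is at most $\delta+3mr\delta\le2/15$.

On the remaining event, (12) follows by induction on $t$. It holds at $t=0$ because $F_i^0\le1$. If it holds at $t-1$, the exclusion from Lemma 4.1 gives $F_i^t(x^*)\le e^{\bar u_i^t}$. Inequality (3) gives the other bound in the minimum.

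*Summing over rounds.* Put $u^t=\sum_iu_i^t$ and $\ell^t=\sum_i\ell_i^t$. The second entry of the minimum in (11) shows that $\ell^t-u^t$ is nondecreasing in $t$. Summing the first entry over $i$ gives $(q+1)u^t\le qu^{t-1}+\ell^t+m\theta$. Hence
$$q(u^t-u^{t-1})\le\ell^t-u^t+m\theta\le\ell^r-u^r+m\theta.$$
Summing over $t$ and using $u^0=0$, we obtain
$$(1+q/r)\,u^r\le\ell^r+m\theta.$$

The final board has probability $e^{-\ell^r}$, and there are at most $2^B$ boards. Except with probability $1/10$, therefore, $\ell^r\le B\log2+\log10$. In that case
$$u^r\le\Phi:=\frac{B\log2+\log10+m\theta}{1+q/r}.\tag{13}$$

*The output.* Success, (12) and (13) hold together with probability at least $2/3-2/15-1/10>1/3$. By (2), success places $x^*$ in a ball of radius $\epsilon\kappa\sqrt d/2$ determined by the board. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so this ball has volume at most $(3\kappa\epsilon)^d$.

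On each final rectangle, apply (4) to the part of that ball where $\prod_iF_i^r\le e^\Phi$. Using $J\le Z$ and averaging over boards gives
$$\tfrac13\le Ze^\Phi(3\kappa\epsilon)^d.$$
Substitute the values of $\Phi$ and $\theta$. Both $\log10$ and $\log(3Z)$ are at most $\log(Z/\delta)=\log(900m^2r^2Y)$. The total coefficient of this logarithm is at most $1+2q+5mq\le7mq$, which proves (9). ∎

## 6 Fine accuracy and the exact formula

### 6.1 The lower bound in Theorem 1.2

Let each $U_i$ be uniform on the operator-norm ball of radius $\rho/\sqrt m$ in $\mathbb R^{n\times k}$. Then $\|U\|\le\rho$, and $\kappa^{-d}\le J\le\kappa^d$.

A standard Gaussian $n\times k$ matrix has expected norm at most $\sqrt n+\sqrt k\le\sqrt{2d}$ [8, Theorem II.13]. With entry variance $1/(8d)$, it therefore lies in the unit ball with probability at least $1/2$. Its density is then at most $(4d/\pi)^{nk/2}$, so the unit ball has volume at least $\frac12(\pi/(4d))^{nk/2}$. Since $d\le2k$ and $nk\ge2$, the density of $U_i$ is at most
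$$\Big(\frac{16km}{\pi\rho^2}\Big)^{nk/2}\le\Big(\frac k{2\pi e}\Big)^{nk/2}\Big(\frac{10\sqrt m}\rho\Big)^{nk}.$$

For invertible $X$, the map $U_i\mapsto U_iX$ has Jacobian $|\det X|^n$. The law is thus admissible with
$$q=k,\qquad\gamma=\log(10\sqrt m/\rho),\qquad Y=\kappa^d.$$
Inserting these values into (9) gives
$$B_r(\epsilon)\ge\Big(d+\frac{dk}r\Big)\log_2\frac1\epsilon-Cm\,d(d+\log r)\log\frac{m\kappa}\rho.$$

### 6.2 The matching protocol

We use the volumetric fact that a subset of a radius-$R$ ball in a $D$-dimensional normed space has a $\delta$-net of at most $(1+2R/\delta)^D$ of its own points. Put
$$\beta=\epsilon^{1/r},\qquad\delta=\frac{\beta}{4\kappa\sqrt m}.$$

Machine $i$ orthonormalizes the rows of $A_i$ to obtain $Q_i$. In the first round it announces a matrix $P_i$ with orthonormal rows and $\|P_i-Q_i\|\le1/2$, chosen from a net of size at most $5^{nd}$. The singular values of $Q_iP_i^{\mathsf T}$ lie in $[1/2,1]$. The matrix
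$$W_i=(Q_iP_i^{\mathsf T})^{-1}Q_i$$
has the same row space as $A_i$, so the machine can compute $W_is$. Moreover $\|W_i\|\le2$ and $\|W_iv\|\ge\|Q_iv\|\ge\|A_iv\|$.

Since $W_iP_i^{\mathsf T}=I$, we have $W_i-P_i=W_i(I-P_i^{\mathsf T}P_i)$. This matrix has norm at most two and lies in the $nk$-dimensional space $\{H:HP_i^{\mathsf T}=0\}$. Also in the first round, the machine announces $\hat W_i$ with $\|\hat W_i-W_i\|\le\delta$, from at most $(5/\delta)^{nk}$ choices. The stacked matrices satisfy
$$\|W^{-1}\|\le\kappa,\qquad\|\hat W-W\|\le\sqrt m\,\delta,\qquad\|\hat W^{-1}\|\le2\kappa.$$

Start with $s_0=0$, and suppose that $\|s-s_{t-1}\|\le\beta^{t-1}$. In round $t$, machine $i$ announces $W_i(s-s_{t-1})$ to error $\delta\beta^{t-1}$, from at most $(5/\delta)^n$ choices. Stack these announcements as $e_t$, and set $s_t=s_{t-1}+\hat W^{-1}e_t$. Then
$$\|s-s_t\|\le2\kappa\Big(\|(\hat W-W)(s-s_{t-1})\|+\|W(s-s_{t-1})-e_t\|\Big)\le4\kappa\sqrt m\,\delta\beta^{t-1}=\beta^t.$$
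Thus $s_r$ has error at most $\epsilon$. With word lengths rounded up, the cost is at most
$$d^2\log_25+d(k+r)\Big(\frac1r\log_2\frac1\epsilon+\log_2(20\kappa\sqrt m)\Big)+m(r+2).$$
This completes the proof of Theorem 1.2. ∎

## 7 Nearly orthogonal blocks and the Chebyshev threshold

The law in Section 6 loses a constant in $\gamma$. To remove that loss we want each $U_i$ to multiply most lengths by almost exactly $\rho$. An exactly orthogonal block would make $U_iX$ singular with respect to Lebesgue measure, so we truncate a slightly larger orthogonal matrix.

### 7.1 The input law

**Lemma 7.1.** Let $m=2$, so that $n=k$, and let $1\le q\le k$. Let $U_1,U_2$ be independent copies of $\rho$ times the upper-left $k\times k$ block of a Haar orthogonal matrix of order $k+q+1$. This law is $(q,\gamma,Y)$-admissible with
$$\gamma=\log\frac1\rho+\frac{2q}k\log\frac{5k}q,\qquad Y=\kappa^{5q}.$$

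*Proof.* The norm condition is immediate.

For the density condition we use [11, Proposition 7.3]. If $q\le k$ and $k+q\le N$, the upper-left $k\times q$ block of a Haar orthogonal matrix of order $N$ has density
$$\pi^{-kq/2}\prod_{j=1}^q\frac{\Gamma((N-j+1)/2)}{\Gamma((N-k-j+1)/2)}\ \det(I-V^{\mathsf T}V)^{(N-k-q-1)/2}$$
on $\{\|V\|\le1\}$. For $N=k+q+1$ this is the constant
$$\pi^{-kq/2}\prod_{j=2}^{q+1}\frac{\Gamma((k+j)/2)}{\Gamma(j/2)}.$$

By log-convexity of $\Gamma$, the ratios increase with $j$. Each is therefore at most
$$\frac{\Gamma(k/2+q+1)}{q!}\le\Gamma(k/2+1)\Big(\frac{5k}q\Big)^q\le\Big(\frac k{2e}\Big)^{k/2}\Big(\frac{5k}q\Big)^{2q}.$$
The last step uses $\Gamma(k/2+1)\le e\sqrt k\,(k/(2e))^{k/2}$ and $(5k/q)^q\ge5k$.

Write $X=QT$, where $Q$ has orthonormal columns and $T$ is square. By orthogonal invariance, $U_iQ/\rho$ has the constant density above. Multiplication by $\rho T$ divides that density by $\rho^{kq}\det(X^{\mathsf T}X)^{k/2}$. This proves (1).

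Next, $J=\det(I-U_1U_2)$. Expand it in principal minors of $U_1U_2$. Each nonempty minor has mean zero, because the law of $U_1$ is invariant under changing the sign of a row. Hence $\mathbb EJ=1$.

It remains to bound $\mathbb EJ^{-1}$. The matrix $I-U_i^{\mathsf T}U_i/\rho^2$ has rank at most $q+1$. By polar decomposition, $U_i$ differs from $\rho$ times an orthogonal matrix by a matrix of rank at most $q+1$. Multiplying $U_1$ on the left by an independent Haar matrix preserves its law. We may thus couple $U_1U_2$ with a Haar matrix $O$ of order $k$ so that $U_1U_2-\rho^2O$ has rank at most $2q+2$.

The matrix $(I-U_1U_2)^{-1}(I-\rho^2O)$ has norm at most $\kappa$ and is the identity on a subspace of codimension at most $2q+2$. Hadamard's inequality gives
$$J^{-1}\le\kappa^{2q+2}\det(I-\rho^2O)^{-1}.$$
By Molien's formula, the coefficient of $t^j$ in $\mathbb E\det(I-tO)^{-1}$ is the dimension of the orthogonally invariant homogeneous polynomials of degree $j$. That dimension is one for even $j$ and zero for odd $j$. Therefore
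$$\mathbb EJ^{-1}\le\frac{\kappa^{2q+2}}{1-\rho^4}\le\kappa^{5q}.\qquad∎$$

### 7.2 The rate bound

Taking $A=I$ and $s$ uniform in the unit ball gives $2^{B_r(\epsilon)}\epsilon^d\ge2/3$. Hence
$$B_r(\epsilon)\ge d\log_2(1/\epsilon)-1.\tag{14}$$

*Proof of Theorem 1.3.* Let $B=B_r(\epsilon)\le\xi^2d^2$. By (14), $\xi d\ge1$. We may assume $3\kappa\epsilon<1$, since otherwise the conclusion is immediate.

We may also assume $r\le B$. Indeed, a prefix-free set containing the empty word contains nothing else, so rounds in which nobody writes can be recognized from the board and skipped. The desired inequality only weakens as $r$ increases.

Form two groups of $\lfloor m/2\rfloor$ machines, each holding $h=\lfloor m/2\rfloor n\ge d/3$ rows. If a machine remains, give it the identity equations on its own coordinates, with right side zero. The protocol then solves two-machine instances of dimension $2h$ at the same cost.

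Apply Proposition 5.1 and Lemma 7.1 in that dimension, with $q=\lceil\xi h\rceil$. Dividing (9) by $2hq$ gives
$$\frac1r\log\frac1{3\kappa\epsilon}\le\log\frac1\rho+\frac{2q}h\log\frac{5h}q+\frac qh+\frac7h\log(3600r^2\kappa^{5q})+\frac B{2hq}.$$
Here
$$\xi\le\frac qh\le4\xi,\qquad\frac1h\le3\xi,\qquad\frac B{2hq}\le5\xi,\qquad\log r\le2\log(\xi d)\le6\xi h.$$
The terms after $\log(1/\rho)$ thus total at most $C\xi\log(2\kappa/\xi)$. ∎

### 7.3 The two corollaries

*Proof of Corollary 1.4.* In this proof, implied constants may depend on $m,\kappa,\eta$. Put $L=\log(1/\epsilon)$.

Suppose first that $r\le(1-\eta)r_*$. Choose $\xi$ so that $C\xi\log(2\kappa/\xi)\le\eta\log(1/\rho)$. If $B_r(\epsilon)\le\xi^2d^2$, then Theorem 1.3 gives $L\le(1-\eta^2)L+\log(3\kappa)$, which fails for small $\epsilon$. Hence $B_r(\epsilon)=\Omega(d^2)$.

For $r\le d$, Theorem 1.2 now gives
$$(d+d^2/r)L=O(B_r(\epsilon)+d^2)=O(B_r(\epsilon)).$$
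For $r>d$, the same lower bound follows from (14). The upper bound follows from Theorem 1.2, because $r=O(L)$.

Suppose next that $r\ge(1+\eta)r_*$. The lower bound is (14). For the upper bound, put $H_i=A_i^{\mathsf T}A_i$ and $H=\sum_iH_i$. The scaled Chebyshev polynomial $1-\sum_{j=1}^Tb_jt^j$ has absolute value at most $2\rho^T$ on $[\kappa^{-2},1]$. Fix $T$ with $3\rho^T\le\rho^{T/(1+\eta/2)}$.

One stage starts from a public estimate $s'$ with a known error bound, which we rescale to one. Put $v_0=s-s'$. Machine $i$ knows $H_iv_0=A_i^{\mathsf T}(y_i-A_is')$. In round $j\le T$ it announces $H_iv_{j-1}$ to error $\delta$, and $v_j$ is the sum of the announcements. By induction,
$$\|v_j-H^jv_0\|\le jm\delta.$$
For a sufficiently small constant $\delta$, the stage costs $O(d)$ bits, and $s'+\sum_jb_jv_j$ has error at most $3\rho^T$. Repeating the stage reaches error $\epsilon$ with $O(dL)$ bits in at most $(1+\eta/2)r_*+T$ rounds. For small $\epsilon$ this is at most $(1+\eta)r_*$. ∎

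*Proof of Corollary 1.5.* Put $j=\lceil2\log(3\kappa)\rceil$. Run $O(\log j)$ independent copies of an optimal protocol in parallel. Select an output within $2\epsilon$ of more than half of the outputs, if there is one. With probability at least $1-1/(3j)$, its error is at most $3\epsilon\le\sqrt\epsilon$.

The selected output is public, so the machines can form the rescaled residual system and repeat. After $j$ stages they have accuracy $\epsilon^{j/2}$ with probability at least $2/3$. This uses $jr$ rounds and at most $Cj(\log j)B_r(\epsilon)$ bits.

For small enough $c$, that cost is at most $\xi^2d^2$ with $\xi=1/(\kappa\log\kappa)$. Since $\log(1/\rho)\le3/\kappa$, Theorem 1.3 gives
$$\frac j2\log\frac1\epsilon\le\frac{Cjr}\kappa+\frac j2.$$
The conclusion follows from $\log(1/\epsilon)\ge2$. ∎

## 8 Gaussian equations that are read again

A block of equations that has already been read is no longer Gaussian given the history. The backward argument of [1] then acquires a denominator: the probability, under the signal, that the block agrees with that history. We control it by replacing one block with a noisy block and leaving the others unchanged. This is the cut-and-paste property of communication protocols [4].

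### 8.1 The one-pass estimates

Let $\sigma$ be uniform probability on the sphere, let $\mathbb B(z,t)$ be a closed ball, and put
$$\alpha=\frac{d-1}2,\qquad q=\Big\lfloor\frac{d-1}8\Big\rfloor.$$
A Borel function $h$ from the sphere to $[0,1]$ *has scale $R$* if $\int_{\mathbb B(z,t)}h\,d\sigma\le(Rt)^\alpha$ for every unit $z$ and every $t>0$.

A block is a pair $(X,y)\in\mathbb R^{q\times d}\times\mathbb R^q$. Let $\lambda$ be the product of standard Gaussian measure in $X$ and Lebesgue measure in $y$. Put $\mathcal E_{z,t}=\{(X,y):y\in X\mathbb B(z,t)\}$. For large $d$, we use the following results of [1].

- **(a)** [1, Lemma 2.1] For unit $z$, $\sigma(\mathbb B(z,t))\le t^{d-1}$. The indicator of a cap of angular radius $\epsilon$ has scale $\epsilon$.
- **(b)** [1, Lemma 3.7] We have $\lambda(\mathcal E_{z,t})=vt^q$, where $0<v\le e^{Cd}$ depends only on $d$.
- **(c)** [1, Theorem 3.1, as applied in Lemma 4.1] Suppose that $h$ has scale $R$. Take the product of the Gaussian law of $X$ with $\mathbf 1_{\mathbb B(z,t)}h\,d\sigma$. Its image under $(X,s)\mapsto(X,Xs)$ has a $\lambda$-density supported on $\mathcal E_{z,t}$, with $L^q$ norm at most $e^{Cd}R^\alpha t^{\alpha-q+1}$.
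- **(d)** [1, Section 6] Success probability $2/3$ at accuracy $\epsilon\le1/10$ requires $N>d/4$, even with all the data available.

Let $Q_{z,t}$ be $\lambda$ restricted to $\mathcal E_{z,t}$ and normalized to a probability. For a Borel set $D$ of blocks, put $f_D(s)=\mathbb P\{(X,Xs)\in D\}$. If $h$ has scale $R$, then (b), (c) and Hölder's inequality give
$$\int_{\mathbb B(z,t)}f_D\,h\,d\sigma\le e^{Cd}(Rt)^\alpha\,Q_{z,t}(D)^{1-1/q}.\tag{15}$$

### 8.2 Proof of Theorem 1.6

Fix the learner's randomness so that its average success is at least $2/3$. Add ignored equations until the list divides into $\lceil N/q\rceil$ blocks. A *visit* is one reading of one block, and there are $V=p\lceil N/q\rceil$ visits.

A history $\tau$ lists the states after an initial sequence of visits. Let $D_i(\tau)$ be the set of values of block $i$ that agree with all its recorded transitions. The data producing $\tau$ form $\prod_iD_i(\tau)$, so
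$$\mathbb P\{\tau\mid S=s\}=\prod_if_{D_i(\tau)}(s).$$

*Regular signals.* Let $\mathcal T$ be the set of powers of two in $[\epsilon,4]$, and put $\delta=1/(3V(|\mathcal T|+1))$. Suppose that block $i$ is visited next after $\tau$, and write $D=D_i(\tau)$. Call $s$ *regular at $\tau$* if
$$f_D(s)\ge\delta\,2^{-pM}\qquad\text{and}\qquad f_D(s)\ge\delta\,Q_{s,t}(D)\quad\text{for all }t\in\mathcal T.\tag{16}$$

For fixed $s$, sums over histories of a fixed length satisfy
$$\sum_\tau Q_{s,t}(D_i(\tau))\prod_{j\ne i}f_{D_j(\tau)}(s)=1,\qquad\sum_\tau2^{-pM}\prod_{j\ne i}f_{D_j(\tau)}(s)\le1.$$
The first sum is the total probability of all histories when block $i$ is drawn from $Q_{s,t}$. The second bound holds because, given the other blocks, a history is determined by the at most $p$ states produced by block $i$.

Each condition in (16) therefore fails with probability at most $\delta$ at each visit. So the true signal is regular throughout the run, except with probability at most $1/3$.

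*Backward induction.* For a complete history, let $h_\tau$ be the indicator of the cap on which its output succeeds. For an incomplete history, the next state $w$ partitions $D$ into at most $2^M$ sets $D_w$. Define
$$h_\tau(s)=\sum_w\frac{f_{D_w}(s)}{f_D(s)}\,h_{\tau w}(s)$$
when $s$ is regular at $\tau$, and $h_\tau(s)=0$ otherwise. These functions are Borel and take values in $[0,1]$. At the empty history, $h_\varnothing(s)$ is the probability of succeeding while remaining regular. Hence $\int h_\varnothing\,d\sigma\ge1/3$.

Suppose that every $h_{\tau w}$ has scale $R\ge\epsilon$. Fix a unit $z$ and $\epsilon\le t\le2$, and choose $t'\in\mathcal T$ with $2t\le t'<4t$. For $s\in\mathbb B(z,t)$ we have $\mathcal E_{z,t}\subseteq\mathcal E_{s,t'}$. By (b), $Q_{s,t'}(D)\ge4^{-q}Q_{z,t}(D)$. For regular $s$ in this ball, a weighted geometric mean of the two bounds in (16) gives
$$f_D(s)\ge\delta\,4^{-q}\,2^{-pM/q}\,Q_{z,t}(D)^{1-1/q}.\tag{17}$$

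On the other hand, (15) and Hölder's inequality over $w$ give
$$\int_{\mathbb B(z,t)}\sum_wf_{D_w}h_{\tau w}\,d\sigma\le e^{Cd}(Rt)^\alpha\,2^{M/q}\,Q_{z,t}(D)^{1-1/q}.\tag{18}$$
If $Q_{z,t}(D)=0$, then (18) shows that $h_\tau$ vanishes almost everywhere on the ball. Otherwise the powers of $Q_{z,t}(D)$ in (17) and (18) cancel. In both cases, after increasing $C$,
$$\int_{\mathbb B(z,t)}h_\tau\,d\sigma\le K(Rt)^\alpha,\qquad K=\delta^{-1}e^{Cd}\,2^{2pM/q}.$$
This bound also holds for $t<\epsilon$ by (a), and for $t>2$ by the case $t=2$. Thus $h_\tau$ has scale $K^{1/\alpha}R$.

*Conclusion.* Complete histories have scale $\epsilon$ by (a). Applying the induction $V$ times and taking $t=2$ gives $1/3\le K^V(2\epsilon)^\alpha$. With $L=\log(1/\epsilon)\ge\log10$, this implies
$$L\le CV\Big(1+\frac{pM}{d^2}+\frac{\log(1/\delta)}d\Big).$$

We claim that $L\le CV(1+pM/d^2)$. This is immediate if $V\ge L$. If $V<L$, then $1/\delta\le CL^2$. There are at most $2^M$ outputs, so (a) gives $2^M\epsilon^{d-1}\ge2/3$, and hence $L\le(M+1)/(d-1)$. It follows that $\log(1/\delta)\le C(1+M/d)$, which proves the claim. Finally, (d) gives $V\le CpN/d$, and the theorem follows. ∎
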